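# Fitting Rankings or Decision Forests to a Ranking Model Takes Superpolynomial Time under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Nguyen and Nguyen learn any ranking model on $n$ products, to squared error $\varepsilon$ on uniformly random assortments, in time $\mathsf{poly}(n,1/\varepsilon)$. Their estimate is a Fourier polynomial. Assuming the randomized Exponential Time Hypothesis, we show that this guarantee cannot be extended to estimates that are populations of customers. Returning a distribution over rankings takes time $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$, already for $n\le1/\varepsilon$. Returning a decision forest of any depth takes time $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$, already for $n\le\log^2(1/\varepsilon)$. Each exponent is optimal up to a constant factor in its range of $n$. The bounds hold for learners that observe purchases on assortments of their choice and exact choice probabilities on random assortments. With exact probabilities on chosen assortments, polynomial time suffices.

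## 1 Introduction

Non-parametric choice models describe demand as a population of customer types. A type is a preference list in the ranking model (Farias et al., 2013) and a decision tree in the decision forest model (Chen and Mišić, 2022). The types matter beyond prediction, since they are the input to the standard formulations of assortment optimization. They are usually estimated by heuristics such as column generation.

Song, Nguyen and Nguyen (2024) obtained guarantees by changing the representation. Their Theorem 8 learns every ranking model to squared error $\varepsilon$ in time $\mathsf{poly}(n,1/\varepsilon)$, but returns Fourier coefficients instead of customer types.¹ It is natural to ask whether the same guarantee can be had with types as the output. Neither data nor output size is an obstacle. Every ranking model is $\varepsilon$-close to a mixture of $O(1/\varepsilon)$ short rankings, and $\mathsf{poly}(1/\varepsilon)$ purchases suffice to find a good mixture.

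We show that running time is an obstacle, assuming the randomized Exponential Time Hypothesis (rETH). First, a learner that returns a ranking model needs time $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. This holds even if it only returns a program that samples rankings. It matches exhaustive search over short lists.

Second, allowing irrational customers does not restore polynomial time. A learner that returns any decision forest needs time $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$, although the true model is rational and has at most $\log^2(1/\varepsilon)$ products. For so few products this again matches exhaustive search. Under rETH, the Fourier representation is therefore superpolynomially faster to estimate than rankings, binary choice forests (Chen et al., 2019) or general decision forests.

Third, we locate the source of the difficulty. Song et al. distinguish the *sample oracle*, which reveals one purchase, from the *exact oracle*, which reveals choice probabilities. Our bounds allow adaptive sample queries together with exact probabilities on random assortments. With adaptive exact queries, a ranking model can be found in polynomial time.

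The proofs hide a satisfying assignment of a formula in the customers' preference lists. The assignment is secret-shared, so that any small part of a list has a distribution computable from the formula alone. We show that these small parts determine every choice probability to very high precision. A learner can therefore be run without knowing the assignment. Yet any population of rankings or trees that fits the data certifies that the formula is satisfiable.

### 1.1 Related works

Besides Song et al., the closest work is that of Feldman and Kothari (2014) on coverage functions. These are the total purchase probabilities of ranking models. Under the uniform distribution, they give a polynomial-time Fourier learner and a proper learner with worst-case dependence $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ on the error. Our Theorem 4 adapts their approach. Their hardness results concern agnostic and distribution-free learning.

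A second line of work proves hardness when the reduction chooses the data or the test distribution. Examples are the column generation subproblem for rankings (van Ryzin and Vulcano, 2015), proper learning of coverage functions (Bhaskar and Kumar, 2019), and proper learning of decision trees with queries (Koch et al., 2023). Here the test distribution is uniform, the data come from a true ranking model, and only the running time limits the size of the output. We know of no earlier superpolynomial lower bound for ranking models in this setting.

Several ingredients are borrowed. Proofs whose small parts can be simulated come from Kilian et al. (1997) and Ishai et al. (2007). Broadbent and Grilo (2020) used such proofs to show that consistency of marginals is hard. Our encoding combines bivariate, packed and algebraic-geometric secret sharing (Ben-Or et al., 1988; Franklin and Yung, 1992; Chen and Cramer, 2006). Ben-Sasson et al. (2016) used tensor products of algebraic-geometric codes to obtain proofs of linear length. Reductions of size $2^{O(\sqrt m)}$ from $m$-clause formulas follow Aaronson et al. (2014), and Claim 3 is in the spirit of Barto and Kozik (2022).

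Section 2 fixes notation. Section 3 constructs the hard models, Section 4 proves the lower bounds, and Section 5 gives the algorithms. Two proofs are deferred to the appendix.

## 2 Preliminaries

### 2.1 Choice functions

An assortment is a vector $x\in\{0,1\}^n$. Product $i$ is *offered* if $x_i=1$ and *absent* otherwise. A *choice function* maps each $x$ to a nonnegative vector $f(x)\in\mathbb R^n$ that vanishes on absent products and has sum at most one. Its no-purchase probability is $\bar f(x)=1-\sum_i f(x)_i$. Logarithms are in base two.

**Definition 1.** A *ranking* $\sigma$ is a list, possibly empty, of the products preferred to buying nothing. Let $r_\sigma(x)=\mathbf e_i$ if $i$ is the first offered product in $\sigma$, and $r_\sigma(x)=0$ if there is none. A *ranking model* is a convex combination of the functions $r_\sigma$.

**Definition 2.** A *decision tree* tests a coordinate of $x$ at each internal node and outputs $0$ or some $\mathbf e_i$ at each leaf. A *decision forest* is a convex combination of decision trees.

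Every ranking model is a decision forest.

### 2.2 Discrete Fourier Analysis

For uniform $x$, write $\langle f,g\rangle=\mathbb E[f(x)\cdot g(x)]$ and $\|f\|_2^2=\langle f,f\rangle$. The *error* of an estimate $g$ of $f$ is $\|f-g\|_2^2$. By Cauchy–Schwarz,

$$\|\bar f-\bar g\|_2\le\sqrt n\,\|f-g\|_2. \tag{1}$$

The functions $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ are orthonormal, and $\widehat f(S)=\mathbb E[f(x)\chi_S(x)]$. If $T$ is the set of products in a ranking $\sigma$, then

$$\bar r_\sigma(x)=\prod_{i\in T}(1-x_i)=2^{-|T|}\sum_{S\subseteq T}\chi_S(x). \tag{2}$$

**Fact 1** (Bonami's inequality; O'Donnell, 2014, Theorem 9.21). If $G$ is a real multilinear polynomial of degree $d$ in independent uniform signs and $p\ge2$, then $\|G\|_p\le(p-1)^{d/2}\|G\|_2$.

### 2.3 Codes and the hardness assumption

By the sparsification lemma (Impagliazzo et al., 2001), rETH can be stated as follows.

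**Assumption (rETH).** For some $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\gamma m})$.

Let $\mathbb F$ be the field with $2^{12}$ elements.

**Fact 2.** For each $k=64^j$ with $j\ge1$, one can construct the following in time $\mathsf{poly}(k)$: disjoint sets $H,E$ of sizes $k$ and $32k$, and linear spaces $A\subseteq B\subseteq\mathbb F^{H\cup E}$, such that

- (C1) any values on at most $2k$ points extend to a word of $A$;
- (C2) $A$ contains the constants, and the pointwise product of four words of $A$ lies in $B$;
- (C3) a nonzero word of $B$ has fewer than $16k$ zeros.

Indeed, the tower of Garcia and Stichtenoth (1996) contains a function field over $\mathbb F$ of genus at most $k$, with $63k$ rational places besides a rational place $P_\infty$. Evaluate the Riemann–Roch spaces of $(4k-1)P_\infty$ and $(16k-4)P_\infty$ at $33k$ of these places. The Riemann–Roch theorem gives (C1), and pole orders give (C2) and (C3). Shum et al. (2001) compute generator matrices in polynomial time.

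## 3 Ranking Models That Hide a Satisfying Assignment

In this section we encode a formula as a family of local views and turn the views into rankings. We then show that the resulting model can be evaluated approximately without a satisfying assignment.

Fix a 3-CNF formula $\varphi$ with $m$ clauses. Let $k$ be the least power of $64$ with $k\lfloor k/3\rfloor\ge m$, so that $k^2=\Theta(m)$. Put $K=|E|=32k$ and $b=5544k$. We assume throughout that $k$ is sufficiently large.

### 3.1 From Formulas to Views

**Lemma 1.** For each $e\in E$ there is a set of *views at $e$*, contained in $\{0,1\}^b$, and there is a symmetric relation of *consistency* between views at different indices. Both are decidable from $\varphi$ in time $\mathsf{poly}(k)$. For $U\subseteq E$, let $\mathrm{Sol}(U)$ be the set of tuples $(z_e)_{e\in U}$ of pairwise consistent views. The following hold.

1. If $\mathrm{Sol}(U)\neq\emptyset$ for some $U$ with $|U|\ge16k$, then $\varphi$ is satisfiable.
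2. Given two distinct views at $e$, fewer than $16k$ other indices have a view consistent with both.
3. If $\varphi$ is satisfiable, there is a distribution $\mathcal D$ on $\mathrm{Sol}(E)$ whose probabilities are multiples of $2^{-b^2}$, and whose marginal $\mathcal D_U$ is uniform on $\mathrm{Sol}(U)$ whenever $|U|\le k$. For every $U$, all probabilities of $\mathcal D_U$ are at most $2^{-2k|U|}$.

The proof is in Appendix A.

### 3.2 From Views to Rankings

Choose a block size $N$, and put $R=\lceil4b/\log N\rceil$ and $\ell=KR$. The products are the triples $(e,j,a)\in E\times[R]\times[N]$, so $n=\ell N$. We call $e$ the *index* of the product and $(e,j)$ its *block*. We use two settings.

| Setting | $N$ | $R$ | $\varepsilon$ | $\log(1/\varepsilon)$ |
|---|---|---|---|---|
| wide | $2^{k/8}$ | constant | $2^{-2\ell-4}n^{-4R-1}$ | $\Theta(k)$ |
| narrow | $\sqrt k$ | $\Theta(k/\log k)$ | $2^{-7\ell}$ | $\Theta(k^2/\log k)$ |

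In both settings $k^2\le n\le2^{k/4}$.

For each $e\in E$, independently draw a uniformly random function $\psi_e:\{0,1\}^b\to[N]^R$. A string $z$ at index $e$ is represented by the set of products

$$Z_e(z)=\{(e,j,\psi_e(z)_j):j\in[R]\}.$$

**Lemma 2.** With probability $1-o(1)$, every $\psi_e$ is injective. In the narrow setting, the following also holds with probability $1-o(1)$: any set of at most $k$ products with a common index $e$ contains $Z_e(z)$ for fewer than $\log k$ strings $z$.

*Proof.* Since $N^R\ge2^{4b}$, a collision has probability at most $K2^{-2b}$.

Now fix a set $Y$ of at most $k$ products of index $e$. By the AM–GM inequality and the bound $k/R\le\sqrt N$,

$$\Pr[Z_e(z)\subseteq Y]\le\left(\frac{k}{RN}\right)^R\le N^{-R/2}\le2^{-2b}.$$

These events are independent for different $z$. Hence $\log k$ of them occur with probability at most $(2^b2^{-2b})^{\log k}=k^{-b}$. There are at most $K(RN+1)^k\le Kk^{2k}$ choices of $e$ and $Y$, so a union bound completes the proof. □

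**Definition 3.** Suppose $\varphi$ is satisfiable. The *hard model* $f$ draws $z\sim\mathcal D$ and ranks the $\ell$ products of $\bigcup_eZ_e(z_e)$ in a fixed order of the blocks.

Fix a constant $0<\eta\le1/22$, and put $t=2^{\lfloor\eta k^2\rfloor}$ and $\delta=t^{-11}$. The number $t$ will be the learner's time budget. Note that $n$, $2^\ell$ and $1/\varepsilon$ are all $t^{o(1)}$. The exponents hidden in $t^{O(1)}$ below do not depend on $\eta$.

**Theorem 1.** In either setting, there is a choice function $\tilde f$ whose entries are multiples of $\delta$ and can be computed from $\varphi$ and $\psi$ in time $t^{O(1)}$. If $\varphi$ is satisfiable, then with probability $1-o(1)$ over $\psi$,

$$|f(x)_i-\tilde f(x)_i|\le3\delta\qquad\text{for all }x\text{ and }i.$$

*Proof.* Suppose $\varphi$ is satisfiable. Fix $x$ and an offered product $i$. A customer buys $i$ exactly when she lists $i$ and her entries in all earlier blocks are absent. This is a conjunction of conditions $\psi_e(z_e)\in X_e$, one for each $e\in E$. Each $X_e\subseteq[N]^R$ is a Cartesian product determined by $x$ and $i$.

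Put $\mu_e=|X_e|/N^R$ and $\lambda_e(z)=\mathbf 1[\psi_e(z)\in X_e]-\mu_e$. Then

$$f(x)_i=\sum_{U\subseteq E}\Delta_U\prod_{e\notin U}\mu_e,\qquad \Delta_U=\mathop{\mathbb E}_{z\sim\mathcal D_U}\prod_{e\in U}\lambda_e(z_e). \tag{3}$$

We first show that large sets $U$ contribute little. Over the choice of $\psi$, the variables $\lambda_e(z)$ are independent and centered. The quantity $\Delta_U$ is a multilinear polynomial of degree $|U|$ in them. By Lemma 1(3), its coefficient vector has Euclidean norm at most $2^{-k|U|}$.

Subtract from each variable an independent copy. By Jensen's inequality, this does not decrease the $p$-norm of the polynomial. Each difference is distributed as a uniform sign times an independent $\{0,1\}$-valued variable. Conditioning on the latter variables and applying Fact 1 gives

$$\|\Delta_U\|_p\le p^{|U|/2}\,2^{-k|U|}.$$

Take $p=4n$. By Markov's inequality, $|\Delta_U|\le2(2\sqrt n\,2^{-k})^{|U|}$ except with probability $2^{-4n}$. There are at most $2^{3n}$ triples $(x,i,U)$, so with probability $1-o(1)$ this bound holds for all of them.

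Let $D=\lceil22(\log t)/k\rceil$, which is at most $k$. Since $2K\sqrt n\le2^{k/2}$,

$$\sum_{|U|>D}|\Delta_U|\le2\sum_{u>D}2^{-ku/2}\le2^{-kD/2}\le\delta.$$

For $|U|\le D$, Lemma 1(3) says that $\Delta_U$ is a plain average over $\mathrm{Sol}(U)$. We can therefore compute the part of (3) with $|U|\le D$ by enumeration, in time $2^{O(kD)}=t^{O(1)}$. This needs no satisfying assignment. It is defined for every $\varphi$ if an empty average is read as zero.

To obtain $\tilde f(x)_i$, subtract $\delta$ from this sum, round down to a multiple of $\delta$, and replace a negative result by zero. Set the entries of absent products to zero. If the entries sum to more than one, set $\tilde f(x)=0$. On the event above, each entry lies in $[f(x)_i-3\delta,\,f(x)_i]$, so the last rule is never applied. □

## 4 Lower Bounds for Learning

We first describe the learner's access to data and show that it can be simulated. We then treat the two kinds of output.

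### 4.1 Data Access Model

Let $F$ be an unknown ranking model. On a query $x$, the *sample oracle* returns the choice of one fresh customer, and the *exact oracle* returns $F(x)$. An *exact example* is a pair $(x,F(x))$ with $x$ uniform.

A *learner* is given $n$ and $\varepsilon$. It may query the sample oracle adaptively and may request exact examples. For every ranking model $F$, it must output an estimate of error at most $\varepsilon$ with probability at least $2/3$. The probabilities in our instances have $O(\log^2(1/\varepsilon))$ binary digits, so examples are cheap to read.

A learner *returns a ranking model* if it outputs a weighted list of rankings, or a circuit that samples rankings. It *returns a decision forest* if the same holds with explicitly written trees. In particular, a learner with running time $t$ produces trees with at most $t$ leaves.

**Lemma 3.** In either setting, suppose a learner runs in time at most $t$ on the parameters $n,\varepsilon$. Given $\varphi$ and $\psi$, one can run it on simulated data in time $t^{O(1)}$. If $\varphi$ is satisfiable, then with probability at least $2/3-o(1)$ over $\psi$ and the simulation, its output $g$ satisfies

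$$\|g-f\|_2\le2\sqrt\varepsilon. \tag{4}$$

For sample queries alone, it is enough to answer according to $\tilde f$. Exact examples could expose the difference between $f$ and $\tilde f$, so we mask it with a small random population of extra customers. The proof is in Appendix B.

### 4.2 Learners That Return a Ranking Model

**Theorem 2.** Assume rETH. There is a constant $c>0$ such that no learner that returns a ranking model runs in time $O\big((1/\varepsilon)^{c\log(1/\varepsilon)}\big)$ for all small $\varepsilon$ and all $n\le1/\varepsilon$.

We use the wide setting. For indices $e\ne e'$, consider the sets consisting of one product from each of their $2R$ blocks. Call such a set *forbidden* unless it equals $Z_e(z)\cup Z_{e'}(z')$ for a consistent pair of views $z,z'$. For a set $T$ of products, define

$$\Gamma(T)=1-\sum_{\text{blocks }C}(|T\cap C|-1)^2-\#\{\text{forbidden subsets of }T\}.$$

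This is an integer, and it is at most one. It equals one on the rankings of the hard model. Conversely, if the $\psi_e$ are injective and $\Gamma(T)=1$, then $T$ encodes an element of $\mathrm{Sol}(E)$. In that case $\varphi$ is satisfiable by Lemma 1(1).

**Claim 1.** If a ranking model $g$ satisfies (4), then the product set $T$ of a ranking drawn from $g$ has $\Gamma(T)=1$ with probability at least $1/2$.

*Proof.* Expand $\Gamma(T)=\sum_{S\subseteq T}c_S$. The coefficient is $1-\ell$ on the empty set, $1$ on singletons, $-2$ on pairs within a block, $-1$ on forbidden sets, and zero elsewhere. Hence $G=\sum_Sc_S\chi_S$ satisfies $\|G\|_2\le n^{2R}$. By (2),

$$\langle G,\bar f\rangle=2^{-\ell},\qquad \langle G,\bar g\rangle=\mathbb E\big[2^{-|T|}\Gamma(T)\big]\le2^{-\ell}\Pr[\Gamma(T)=1].$$

By (1) and (4), the two inner products differ by at most $2n^{2R}\sqrt{n\varepsilon}=2^{-\ell-1}$. □

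*Proof of Theorem 2.* In the wide setting, $n\le1/\varepsilon$ and $\log^2(1/\varepsilon)=O(k^2)$. So if $c$ is small enough in terms of $\eta$, the supposed learner runs in time at most $t$.

Draw $\psi$ and run the learner as in Lemma 3, stopping it after $t$ steps. Draw one ranking from its output, and accept if $\Gamma(T)=1$. A satisfiable formula is accepted with probability at least $1/3-o(1)$. By Lemma 2, an unsatisfiable one is accepted with probability $o(1)$.

A constant number of repetitions decides satisfiability in time $t^{O(1)}=2^{O(\eta m)}$. For small $\eta$ this contradicts rETH. □

### 4.3 Learners That Return a Decision Forest

**Theorem 3.** Assume rETH. There is a constant $c>0$ such that no learner that returns a decision forest runs in time $O\big((1/\varepsilon)^{c\log\log(1/\varepsilon)}\big)$ for all small $\varepsilon$ and all $n\le\log^2(1/\varepsilon)$. In particular, none runs in time $\mathsf{poly}(n,1/\varepsilon)$.

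The proof of Claim 1 fails for trees. A path may test many products in one block, and its Fourier coefficients have both signs. We therefore use the narrow setting. Its blocks are small enough that the error bound detects assortments on which the true model always makes a sale.

**Definition 4.** A set $Y$ of products *passes at* $U\subseteq E$ if some $z\in\mathrm{Sol}(U)$ has $Z_e(z_e)\subseteq Y$ for all $e\in U$. It is a *certificate* if $|Y|\le k^2$ and it passes at every $U$ with $|U|\le\sqrt k$.

The *absent set* of a leaf consists of the products that its path tests and finds absent.

**Claim 2.** Suppose a forest $g$ satisfies (4) and its trees have at most $t$ leaves. With probability at least $2^{-\ell-1}$, a tree drawn from $g$ has a leaf whose absent set is a certificate.

*Proof.* Let $\xi=\mathbb E|\bar g(x)-\bar f(x)|$. By (1) and (4), $\xi\le2\sqrt{n\varepsilon}\le2^{-3\ell-3}$.

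Draw a tree and a uniform $x$, and consider the leaf reached. Since $\mathbb E\bar f=2^{-\ell}$, it is a no-purchase leaf with probability at least $2^{-\ell}-\xi$. Its path tests more than $k^2$ distinct products with probability at most $t2^{-k^2}\le2^{-\ell-2}$.

Fix $U$ with $|U|\le\sqrt k$. Let $p_U$ be the probability of reaching a no-purchase leaf whose absent set $Y$ does not pass at $U$. Condition on the tree and on such a leaf. The untested coordinates of $x$ are still uniform, and at most $\sqrt k\,RN\le\ell$ products have their index in $U$. So with probability at least $2^{-\ell}$, all the untested ones among these are offered.

In that event, every absent product with index in $U$ belongs to $Y$. If some ranking of $f$ were entirely absent, its views would make $Y$ pass at $U$. Hence $\bar f(x)=0$. It follows that

$$2^{-\ell}p_U\le\mathbb E\big[\bar g(x)\,\mathbf 1[\bar f(x)=0]\big]\le\xi.$$

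There are at most $2^K\le2^\ell$ sets $U$. Thus the absent set of the leaf reached is a certificate with probability at least

$$2^{-\ell}-2^{-\ell-2}-(4^\ell+1)\xi\ge2^{-\ell-1}.\qquad\square$$

A certificate may use different views for different sets $U$. The next claim shows that it still forces a global solution.

**Claim 3.** Suppose $\psi$ has the properties in Lemma 2. If a certificate $Y$ exists, then $\varphi$ is satisfiable.

*Proof.* Let $V_e$ be the set of views $z$ at $e$ with $Z_e(z)\subseteq Y$. Let $E_1$ be the set of indices at which $Y$ has at most $k$ products. Then $|E_1|\ge31k$, and Lemma 2 gives $|V_e|\le\log k$ for $e\in E_1$.

Say that $e'\ne e$ *separates* two distinct views at $e$ if no view at $e'$ is consistent with both. Form $S$ from $s=\lceil3\log\log k\rceil$ independent uniform elements of $E_1$. By Lemma 1(2), for each $e\in E_1$, the probability that $S$ leaves some pair in $V_e$ unseparated is at most

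$$(\log k)^2(16/31)^s=o(1).$$

We can therefore fix $S$ and a set $E_2\subseteq E_1\setminus S$ of size at least $16k$, such that $S$ separates all pairs in $V_e$ for every $e\in E_2$.

For $\zeta\in\prod_{e'\in S}V_{e'}$ and $e\in E_2$, at most one view in $V_e$ is consistent with all of $\zeta$. Call it the *candidate* at $e$.

Suppose $\varphi$ is unsatisfiable. By Lemma 1(1), each $\zeta$ has an obstruction in $E_2$: either an index with no candidate, or two indices with inconsistent candidates. Let $U$ consist of $S$ and one obstruction for each $\zeta$. Then

$$|U|\le s+2(\log k)^s\le\sqrt k.$$

Since $Y$ passes at $U$, some $z\in\mathrm{Sol}(U)$ has $z_e\in V_e$ for all $e\in U$. Take $\zeta=z|_S$. The views of $z$ on the obstruction of $\zeta$ are pairwise consistent candidates, a contradiction. □

*Proof of Theorem 3.* In the narrow setting, $n=\ell\sqrt k\le\log^2(1/\varepsilon)$ and $\log(1/\varepsilon)\log\log(1/\varepsilon)=O(k^2)$. So if $c$ is small enough in terms of $\eta$, the supposed learner runs in time at most $t$.

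Draw $\psi$ and run the learner as in Lemma 3, stopping it after $t$ steps. Draw $2^{\ell+2}$ trees from its output, and accept if the absent set of some leaf is a certificate. One leaf can be checked by enumeration in time $2^{O(k^{3/2})}$, so the total time is $t^{O(1)}$.

By Claim 2, a satisfiable formula is accepted with probability at least $1/3$. By Lemma 2 and Claim 3, an unsatisfiable one is accepted with probability $o(1)$. As before, a small $\eta$ contradicts rETH. □

## 5 Algorithms That Return a Ranking Model

Let $n\ge2$ and $\varepsilon\le1/2$. In this section $f$ is any ranking model, and $f'$ is obtained by cutting each of its rankings after $d$ entries. A cut changes the purchase with probability at most $2^{-d}$. By convexity, $\|f-f'\|_2^2\le2^{-d}$.

### 5.1 Learning from Uniform Purchases

The next theorem shows that the exponents in Theorems 2 and 3 are optimal, up to constant factors, in their ranges of $n$.

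**Theorem 4.** There is a learner that returns a ranking model, uses $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ purchases from uniform assortments, and runs in time $\mathsf{poly}(n)\cdot\min\{n,1/\varepsilon\}^{O(\log(1/\varepsilon))}$.

*Proof.* Let $d=\lceil\log(8/\varepsilon)\rceil$ and $p_j=\mathbb Ef(x)_j$. Observe $O((d/\varepsilon)\log(d/\varepsilon))$ customers, and let $J$ be the set of products they buy. With probability at least $9/10$, $J$ contains every $j$ with $p_j\ge\varepsilon/(8d)$.

Define a ranking model $f''$ as follows. Draw a ranking from $f'$ and toss a fair coin for each product outside $J$. Cut the ranking at the first head, and delete the products outside $J$. This averages over the coordinates outside $J$ and discards their sales. So $f''$ keeps exactly the coefficients $\widehat{f'}(S)_i$ with $S\cup\{i\}\subseteq J$.

If $i$ has position $u$ in $\sigma$, then $|\widehat{r_\sigma}(S)_i|$ equals $2^{-u}$ when $S$ lies within the first $u$ entries, and is zero otherwise. Hence $\sum_{S,i}|\widehat{f'}(S)_i|\le d$, and $|\widehat{f'}(S)_i|\le p_j$ for every $j\in S\cup\{i\}$. Parseval's identity gives $\|f'-f''\|_2^2\le\varepsilon/8$, and so $\|f-f''\|_2^2\le\varepsilon/2$.

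There are at most $(|J|+1)^d$ rankings of length at most $d$ on $J$. By Hoeffding's inequality, the stated number of purchases estimates $\langle r_\sigma,f\rangle$ within $\varepsilon/16$ for all of them, with probability at least $9/10$. This estimates $\|g\|_2^2-2\langle g,f\rangle$ within $\varepsilon/8$ for every mixture $g$ of these rankings.

The estimate is an explicit convex quadratic function of the weights. Minimize it to within $\varepsilon/4$. The result has error at most $\varepsilon/2+2(\varepsilon/8)+\varepsilon/4=\varepsilon$. □

### 5.2 Learning from the Exact Oracle

Exact queries remove the barrier. The algorithm samples from the classical flow of Block–Marschak polynomials (Falmagne, 1978; Fiorini, 2004). Chierichetti et al. (2018) also study reconstruction from exact queries.

**Theorem 5.** With $O(\varepsilon^{-2})$ adaptive queries to the exact oracle, one can find a mixture of $O(1/\varepsilon)$ rankings of length $O(\log(1/\varepsilon))$ that has error at most $\varepsilon$ with probability at least $2/3$. The running time is polynomial in $n$, $1/\varepsilon$ and the length of the oracle's answers.

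*Proof.* For $i\notin T$, let $q(T,i)$ be the probability that $i$ is listed and its set of predecessors is $T$. Then

$$f(x)_i=x_i\sum_{T\not\ni i}q(T,i)\prod_{j\in T}(1-x_j),\qquad q(T,i)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(\mathbf 1_{[n]\setminus S})_i,$$

where the second identity follows from the first by Möbius inversion.

Put $q(\emptyset)=1$ and $q(T)=\sum_{j\in T}q(T\setminus\{j\},j)$. This is the probability that $T$ is an initial segment of the list. Start from the empty list. When the current set is $T$, append $i$ with probability $q(T,i)/q(T)$, and stop with the remaining probability. By induction the walk visits $T$ with probability $q(T)$. Its rankings therefore have the same values $q(T,i)$, and so they generate $f$.

Stop the walk after $d=\lceil\log(4/\varepsilon)\rceil$ steps, at a cost of at most $2^d$ queries. The average $g$ of $\lceil16/\varepsilon\rceil$ independent walks satisfies $\mathbb E\|g-f'\|_2^2\le\varepsilon/16$. By Markov's inequality and the triangle inequality, $\|g-f\|_2^2\le\varepsilon$ with probability at least $3/4$. □

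## 6 Conclusion

Under rETH, the polynomial running time of Fourier-based estimation from purchases cannot be kept if the estimate must be a ranking model or a decision forest. For ranking models, we have determined the optimal exponent up to a constant factor. For forests, we have done so only when $n\le\log^2(1/\varepsilon)$. With more products, the exponent of $1/\varepsilon$ lies between $\Omega(\log\log(1/\varepsilon))$ and $O(\log(1/\varepsilon))$, and we leave its order open. The bounds are asymptotic and worst-case, and we have not optimized the constants.

## Notes

1. Statement numbers refer to the January 2024 version. We compare only with its guarantee for ranking models, and our proofs do not depend on it. Its Theorem 4 is stated for all choice functions, but cannot hold in that generality. The choice function $x_1(x_2\oplus\cdots\oplus x_n)\mathbf e_1$ has Fourier weight $1/8$ in degrees $n-1$ and $n$.

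## Appendix

### A Proof of Lemma 1

**Equations on a grid.** Place the three literals of each clause in three cells of one row of $H\times H$, using each cell at most once. Let $\pi$ be a permutation of the grid that cycles through the cells of each variable and fixes the unused cells.

Write $\pi=\pi_1\pi_2\pi_3$, where $\pi_1,\pi_3$ preserve each row and $\pi_2$ preserves each column. To find this factorization, form the $k$-regular bipartite multigraph with one edge from the row of $c$ to the row of $\pi(c)$ for each cell $c$. Color its edges properly with $k$ colors, and route each cell through the column named by its color.

For unknown arrays $W=(W_0,W_1,W_2)$ over $\mathbb F$, impose at each cell $c$ the equations

$$W_1(c)=W_0(\pi_1c),\qquad W_2(c)=W_1(\pi_2c),\qquad W_0(c)=W_2(\pi_3c).$$

At the first cell of each clause, also impose $\prod_{j=1}^3(W_0(c_j)-a_j)=0$. Here $c_1,c_2,c_3$ are the cells of the clause, and $a_j\in\{0,1\}$ is the value that satisfies its $j$-th literal. At all other cells, the fourth equation is $0=0$.

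The first three equations can be solved for $W_1,W_2$ exactly when $W_0=W_0\circ\pi$. Hence the system is solvable if and only if $\varphi$ is satisfiable. A variable with a value outside $\{0,1\}$ satisfies no literal and can be reset arbitrarily.

Let $I=H\cup E$. For an $\mathbb F^3$-valued array $P$, write $P\langle\alpha\rangle=(P(\alpha,h),P(h,\alpha))_{h\in H}$. Group the first, third and fourth equations at $(h,h')$ with the second equation at $(h',h)$. The system becomes

$$\Phi_{h,h'}(W\langle h\rangle)=0\qquad(h,h'\in H),$$

where each $\Phi_{h,h'}:\mathbb F^{6k}\to\mathbb F^4$ is a polynomial map of degree at most three.

For fixed $h'$, each coefficient is a function of $h\in H$. Extend it to a word of $A$ by (C1). This defines $\Phi_{\alpha,h'}$ for all $\alpha\in I$.

Let $B_0$ be the space of words of $B$ that vanish on $H$. Write $X\otimes A$ for the space of $I\times I$ arrays with columns in $X$ and rows in $A$. By (C2),

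$$P\in(A\otimes A)^3\quad\Longrightarrow\quad\big(\Phi_{\alpha,h}(P\langle\alpha\rangle)\big)_{\alpha\in I}\in B^4\quad\text{for all }h\in H. \tag{5}$$

**Views.** A view at $e$ assigns values $(P,Q)\in\mathbb F^3\times\mathbb F^4$ to the cells in row $e$ and column $e$ of $I\times I$, subject to

- $P(e,\cdot),\,P(\cdot,e)\in A^3$;
- $Q(e,\cdot)\in A^4$ and $Q(\cdot,e)\in B_0^4$;
- $Q(e,h)=\Phi_{e,h}(P\langle e\rangle)$ for all $h\in H$.

A view consists of 14 words of length $33k$, so it takes $14\cdot33k\cdot12=b$ bits. Views at $e$ and $e'$ are consistent if they agree on the cells $(e,e')$ and $(e',e)$.

**Part 1.** Let $z\in\mathrm{Sol}(U)$ with $|U|\ge16k$. The views define arrays on $U\times U$ that lie in $(A|_U\otimes A|_U)^3$ and $(B_0|_U\otimes A|_U)^4$. Extend them to $P\in(A\otimes A)^3$ and $Q\in(B_0\otimes A)^4$. By (C3), a word of $B$ is determined by its values on $U$, so these extensions agree with the views in full.

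Fix $h'\in H$. By (5), the word $\alpha\mapsto\Phi_{\alpha,h'}(P\langle\alpha\rangle)-Q(\alpha,h')$ lies in $B^4$. It vanishes on $U$, so it is zero by (C3). Since $Q(h,h')=0$ for $h\in H$, the array $P|_{H\times H}$ solves the system.

**Part 2.** Two distinct views at $e$ differ in one of their 14 words. If a view at $e'$ is consistent with both, the two versions of that word agree at $e'$. By (C3), this happens for fewer than $16k$ indices $e'$.

**Part 3.** Fix a solution $W$. Draw $P$ uniformly from the elements of $(A\otimes A)^3$ that equal $W$ on $H\times H$. Then draw $Q$ uniformly from the elements of $(B_0\otimes A)^4$ with

$$Q(\alpha,h)=\Phi_{\alpha,h}(P\langle\alpha\rangle)\qquad(\alpha\in I,\ h\in H).$$

These prescribed columns lie in $B_0^4$, by (5) and the choice of $W$. Both sets are nonempty affine spaces by (C1).

Let $\mathcal D$ be the distribution of the views of $(P,Q)$. It can be sampled with $12\cdot7\cdot|I|^2\le b^2$ fair bits, so its probabilities are multiples of $2^{-b^2}$.

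Fix $U\subseteq E$ with $|U|\le k$. For $\alpha\in H\cup U$, use (C1) to choose $u_\alpha\in A$ that is $1$ at $\alpha$ and $0$ on the rest of $H\cup U$. Note that $u_e\in B_0$ for $e\in U$.

Let $X\in\{A,B_0\}$ and $V\in\{U,\,U\cup H\}$. Take any rows $\rho_e\in A$ for $e\in U$ and any columns $\omega_\beta\in X$ for $\beta\in V$, agreeing where they cross. The array

$$\sum_{e\in U}u_e\otimes\rho_e+\sum_{\beta\in V}\omega_\beta\otimes u_\beta-\sum_{e\in U,\ \beta\in V}\rho_e(\beta)\,u_e\otimes u_\beta \tag{6}$$

lies in $X\otimes A$ and has these rows and columns.

First apply (6) to each component of $P$, with $X=A$ and $V=U$. The result vanishes on $H\times H$. Adding $\sum_{h,h'}W(h,h')\,u_h\otimes u_{h'}$ makes it equal to $W$ there, without changing the rows and columns in $U$. So every compatible choice of these rows and columns occurs. They are an affine function of $P$, and hence they are uniformly distributed over all compatible choices.

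Next fix $P$, and apply (6) to each component of $Q$, with $X=B_0$ and $V=U\cup H$. By the same reasoning, the $Q$-part of the views on $U$ is uniform over all completions of their $P$-part to an element of $\mathrm{Sol}(U)$. These sets of completions are cosets of one linear space, so they have equal size. Therefore $\mathcal D_U$ is uniform on $\mathrm{Sol}(U)$.

Finally, by (C1) every choice of rows has compatible columns. So the rows $P(e,\cdot)$ for $e\in U$ are independent and uniform in $A^3$, a set of size at least $2^{72k}$. For an arbitrary $U\subseteq E$, it follows that every probability of $\mathcal D_U$ is at most

$$2^{-72k\min\{|U|,k\}}\le2^{-2k|U|}.\qquad\square$$

### B Proof of Lemma 3

Let $J$ be a fixed set of $3\log t\le n$ products. For $T\subseteq J$, write $(T)$ for the ranking that lists $T$ in a fixed order of the products. Write $(T,i)$ for that ranking followed by a product $i\notin T$. Let $\mathcal L$ be the set of all rankings $(T,i)$. It contains every nonempty $(T)$, and $|\mathcal L|\le nt^3\le t^4$.

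Put $\kappa=2^{-b^2}/t$. For $\sigma\in\mathcal L$, draw the weights $w_\sigma$ independently and uniformly from the multiples of $\kappa$ in $[0,t^{-5})$. Define

$$F_w=(1-1/t)f+\sum_{\sigma\in\mathcal L}w_\sigma r_\sigma,\qquad \tilde F_w=(1-1/t)\tilde f+\sum_{\sigma\in\mathcal L}w_\sigma r_\sigma.$$

Since $\sum_\sigma w_\sigma\le1/t$, the function $\tilde F_w$ is a choice function. The simulation answers all requests according to $\tilde F_w$, in total time $t^{O(1)}$.

Now suppose $\varphi$ is satisfiable and the bound in Theorem 1 holds. Then $F_w$ is a ranking model, with the unused weight on the empty ranking. Its entries are multiples of $\kappa$, so they have $O(k^2)$ digits. Also $\|F_w-f\|_2\le2/t\le\sqrt\varepsilon$. A true run on $F_w$ therefore satisfies (4) with probability at least $2/3$. It remains to couple the true and simulated runs.

Draw the assortments $x^1,\dots,x^t$ of the exact examples in advance. Their restrictions to $J$ are distinct except with probability at most $1/t$. Fix assortments for which they are distinct, and set

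$$G(x)=(1-1/t)\sum_{s=1}^t\sum_{i=1}^n\big(f(x^s)_i-\tilde f(x^s)_i\big)\,\mathbf 1[x_J=x^s_J]\,x_i\mathbf e_i.$$

Both $f$ and $\tilde f$ vanish on absent products, so $G(x^s)=(1-1/t)(f-\tilde f)(x^s)$ for each $s$.

Each indicator is a signed sum of at most $t^3$ monomials $\prod_{j\in T}(1-x_j)$ with $T\subseteq J$. Such a monomial times $x_i\mathbf e_i$ is zero if $i\in T$, and equals $r_{(T,i)}-r_{(T)}$ otherwise. Hence $G=\sum_{\sigma\in\mathcal L}v_\sigma r_\sigma$, where each $v_\sigma$ is a multiple of $\kappa$ and

$$\|v\|_1\le tn\cdot3\delta\cdot2t^3\le6t^{-6}.$$

Shifting $w$ by $v$ changes its distribution by at most $t^5\|v\|_1\le6/t$ in total variation. We can thus couple the true weights $w$ and the simulated weights $w'$ so that $w'=w+v$, except with probability at most $6/t$.

In that event $F_w(x^s)=\tilde F_{w'}(x^s)$ for all $s$, so the exact examples coincide. Moreover, at every assortment $x$,

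$$\|F_w(x)-\tilde F_{w'}(x)\|_1\le3n\delta+\|v\|_1\le9t^{-6}.$$

The answers to at most $t$ adaptive sample queries can therefore be coupled to agree, except with probability at most $9t^{-5}$. The two runs coincide with probability $1-o(1)$. □

## References

Aaronson, S., R. Impagliazzo, and D. Moshkovitz (2014). AM with multiple Merlins. In *CCC*.

Barto, L. and M. Kozik (2022). Combinatorial gap theorem and reductions between promise CSPs. In *SODA*.

Ben-Or, M., S. Goldwasser, and A. Wigderson (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*.

Ben-Sasson, E., Y. Kaplan, S. Kopparty, O. Meir, and H. Stichtenoth (2016). Constant rate PCPs for Circuit-SAT with sublinear query complexity. *Journal of the ACM 63*(4).

Bhaskar, U. and G. Kumar (2019). The complexity of partial function extension for coverage functions. arXiv:1907.07230.

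Broadbent, A. and A. B. Grilo (2020). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In *FOCS*.

Chen, H. and R. Cramer (2006). Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. In *CRYPTO*.

Chen, N., G. Gallego, and Z. Tang (2019). The use of binary choice forests to model and estimate discrete choices. arXiv:1908.01109.

Chen, Y.-C. and V. V. Mišić (2022). Decision forest: A nonparametric approach to modeling irrational choice. *Management Science*.

Chierichetti, F., R. Kumar, and A. Tomkins (2018). Discrete choice, permutations, and reconstruction. In *SODA*.

Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. *Journal of Mathematical Psychology 18*.

Farias, V. F., S. Jagabathula, and D. Shah (2013). A nonparametric approach to modeling choice with limited data. *Management Science 59*(2).

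Feldman, V. and P. Kothari (2014). Learning coverage functions and private release of marginals. In *COLT*. arXiv:1304.2079.

Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology 48*.

Franklin, M. and M. Yung (1992). Communication complexity of secure computation. In *STOC*.

Garcia, A. and H. Stichtenoth (1996). On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory 61*.

Impagliazzo, R., R. Paturi, and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences 63*(4).

Ishai, Y., E. Kushilevitz, R. Ostrovsky, and A. Sahai (2007). Zero-knowledge from secure multiparty computation. In *STOC*.

Kilian, J., E. Petrank, and G. Tardos (1997). Probabilistically checkable proofs with zero knowledge. In *STOC*.

Koch, C., C. Strassle, and L.-Y. Tan (2023). Properly learning decision trees with queries is NP-hard. In *FOCS*.

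O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Shum, K. W., I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar (2001). A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Transactions on Information Theory 47*(6).

Song, H., H. H. Nguyen, and T. Nguyen (2024). Learning non-parametric choice models with discrete Fourier analysis. Version of January 21, 2024. Journal version in *Mathematics of Operations Research*, doi:10.1287/moor.2024.0439.

van Ryzin, G. and G. Vulcano (2015). A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Science 61*(2).
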